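# A NEAREST POINT PROOF OF LASSERRE'S INTEGER HULL THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb N^{m\times n}$ have no zero column, and let $b\in\mathbb N^m$. Lasserre showed that the integer hull of $\{x\ge 0\mid Ax=b\}$ is a linear image of an explicit polyhedron, and that the generators of an explicit cone yield a complete set of inequalities for it. We prove both statements at once by taking one nearest point in a polytope. The proof uses no total unimodularity, flow decomposition, Farkas lemma or linear programming duality. Lasserre's change of variables extends the result to integer data of arbitrary sign when $\{x\ge0\mid Ax=b\}$ is compact.

## 1. Introduction

For $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $c\in\mathbb R^n$, the integer program

$$\max\{\,c'x\mid Ax=b,\ x\in\mathbb N^n\}\tag{1.1}$$

asks for the best integer point of the polyhedron $\mathrm P:=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$, which we assume compact. Its *integer hull* is $\mathrm P_1:=\operatorname{conv}(\mathrm P\cap\mathbb Z^n)$.

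After reducing to nonnegative data, Lasserre [4, Theorem 3.3] writes down matrices $\mathrm M,\mathrm E$ and a vector $r$ with entries $0,\pm1$, and proves two things. First, $\mathrm P_1$ is the image under $\mathrm E$ of $\Omega:=\{q\ge0\mid \mathrm Mq=r\}$. Second, $\mathrm P_1$ is defined by the inequalities $u'x+v'r\ge0$, where $(u,v)$ runs over the generators of the cone $C:=\{(u,v)\mid \mathrm E'u+\mathrm M'v\ge0\}$.

The proof in [4] rests on the total unimodularity of $\mathrm M$ and on the Farkas lemma, as does the later treatment by Lasserre and Zeron [7]. One may also view $\Omega$ as the flow polytope of a dynamic program, in the tradition of Wolsey [10] and Martin, Rardin and Campbell [9]; see the survey [8]. Flow decomposition [1, §3.5] then replaces total unimodularity. A third line of work obtains valid inequalities from value functions and superadditive duality; see Jeroslow [2], Wolsey [10, 11] and Klabjan [3]. Lasserre [6] relates that duality to the linear program over $\Omega$ and to $\mathrm P_1$.

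**Contribution.** We give a short, self-contained proof of the full theorem. If $R$ is the set defined by the generators of $C$, we show that

$$\mathrm P_1\subseteq \mathrm E(\Omega)\subseteq R\subseteq \mathrm P_1 .$$

The first inclusion is the telescoping sum of [4], and the second takes one line. For the third, we add slack variables to $Ax=b$ and project the point $(x,0)$ onto the integer hull of the enlarged system. The displacement vector defines an element of $C$, and the inequality attached to that element forces the displacement to be zero.

The function that produces this element is not new: it is a *generator subadditive function* in the sense of Klabjan [3]. Separation by a nearest point is also classical. What we add is that a single projection supplies both the cost vector and the multipliers of Klabjan's function, after which no integrality or duality theorem is needed. We know of no earlier proof of the theorem in this form. The approaches are compared in §3.2.

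## 2. Notation and preliminary results

We write $\mathbb N=\{0,1,2,\dots\}$ and $|\alpha|:=\sum_i\alpha_i$ for $\alpha\in\mathbb N^m$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $A_j$ is the $j$-th column of $A$.

Until §3.4 we assume, as in [4, §3], that $A\in\mathbb N^{m\times n}$ has no zero column and that $b\in\mathbb N^m$.

### 2.1. The polyhedron and the cone

Put

$$b^*:=|b|-\min_j|A_j|,\qquad a:=\max_j|A_j|,\qquad \Gamma_d:=\{\alpha\in\mathbb N^m\mid |\alpha|\le d\}.$$

Fix an integer $d\ge b^*$; the choice in [4] is $d=b^*$. Let $s$ and $p$ be the cardinalities of $\Gamma_d$ and $\Gamma_{d+a}$. Since $d+a\ge|b|$, both $0$ and $b$ lie in $\Gamma_{d+a}$. Denote the unit vectors of $\mathbb R^p$ by $\delta_\alpha$, $\alpha\in\Gamma_{d+a}$, and those of $\mathbb R^n$ by $\varepsilon_j$.

The matrices $\mathrm M\in\mathbb Z^{p\times ns}$ and $\mathrm E\in\mathbb N^{n\times ns}$ have one column for each pair $(j,\alpha)$ with $1\le j\le n$ and $\alpha\in\Gamma_d$. These columns, and the vector $r$, are

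$$\mathrm M_{(j,\alpha)}:=\delta_{\alpha+A_j}-\delta_\alpha,\qquad \mathrm E_{(j,\alpha)}:=\varepsilon_j,\qquad r:=\delta_b-\delta_0 .\tag{2.1}$$

(If $d<0$ there are no columns, and $\mathbb R^{ns}=\{0\}$.) With $Q_j(z):=\sum_\alpha q_{j\alpha}z^\alpha$, the system $\mathrm Mq=r$ equates coefficients in the polynomial identity

$$z^b-1=\sum_{j=1}^nQ_j(z)\,(z^{A_j}-1),\tag{2.2}$$

which is how it is introduced in [4]. Finally, let

$$\Omega:=\{q\in\mathbb R^{ns}\mid \mathrm Mq=r,\ q\ge0\},\qquad C:=\{(u,v)\in\mathbb R^n\times\mathbb R^p\mid \mathrm E'u+\mathrm M'v\ge0\}.$$

By (2.1), a pair $(u,v)$ belongs to $C$ exactly when

$$u_j+v_{\alpha+A_j}-v_\alpha\ge0\qquad\text{for all } j \text{ and all }\alpha\in\Gamma_d.\tag{2.3}$$

### 2.2. Preliminary result

We need only the following familiar fact.

**Lemma 2.1.** *Let $K\subseteq\mathbb R^N$ be convex, and let $\xi+w$ be a point of $K$ nearest to $\xi\in\mathbb R^N$. Then $w'\eta\ge w'\xi+\|w\|^2$ for all $\eta\in K$.*

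*Proof.* The segment from $\xi+w$ to $\eta$ lies in $K$. So the function $\tau\mapsto\|w+\tau(\eta-\xi-w)\|^2$ attains its minimum over $[0,1]$ at $0$, and its derivative there, $2w'(\eta-\xi-w)$, is nonnegative. $\square$

## 3. Main result

### 3.1. The integer hull

For $d=b^*$, the next statement is parts (a) and (b) of [4, Theorem 3.3]. The set $\mathrm P_1$ may be empty.

**Theorem 3.1** (Lasserre). *Let $A\in\mathbb N^{m\times n}$ have no zero column, let $b\in\mathbb N^m$, and let $\mathrm E,r,\Omega,C$ be as in §2.1. If $\{(u^k,v^k)\}_{k=1}^t$ generates the cone $C$, then*

$$\mathrm P_1=\mathrm E(\Omega)=\{x\in\mathbb R^n\mid \langle u^k,x\rangle+\langle v^k,r\rangle\ge0,\ \ k=1,\dots,t\}.\tag{3.1}$$

*Proof.* Call the last set $R$.

*(i) $\mathrm P_1\subseteq\mathrm E(\Omega)$.* Let $x\in\mathrm P\cap\mathbb Z^n$. Walk from $0$ to $b=Ax$ by steps $\alpha\to\alpha+A_j$, using each column $A_j$ exactly $x_j$ times. At every step, $|\alpha|\le|b|-|A_j|\le d$. Set $q_{j\alpha}:=1$ for the steps taken and $q_{j\alpha}:=0$ otherwise. Then $\mathrm Eq=x$, and $\mathrm Mq$ telescopes to $r$. Since $\mathrm E(\Omega)$ is convex, it contains $\mathrm P_1$.

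*(ii) $\mathrm E(\Omega)\subseteq R$.* If $q\in\Omega$ and $(u,v)\in C$, then $u'\mathrm Eq+v'r=(\mathrm E'u+\mathrm M'v)'q\ge0$.

*(iii) $R\subseteq\mathrm P_1$.* For $\alpha\in\mathbb N^m$ put

$$X(\alpha):=\{(y,\sigma)\in\mathbb N^n\times\mathbb N^m\mid Ay+\sigma=\alpha\}.$$

This set contains $(0,\alpha)$. Because $A\ge0$ has no zero column, it is finite, and $X(0)=\{(0,0)\}$.

Let $x\in R$. Write the point of $\operatorname{conv}X(b)$ nearest to $(x,0)$ as $(x+u,\lambda)$, and define

$$v_\alpha:=-\min\{u'y+\lambda'\sigma\mid (y,\sigma)\in X(\alpha)\},\qquad\alpha\in\Gamma_{d+a}.\tag{3.2}$$

If $(y,\sigma)\in X(\alpha)$, then $(y+\varepsilon_j,\sigma)\in X(\alpha+A_j)$. Hence $-v_{\alpha+A_j}\le -v_\alpha+u_j$ for $\alpha\in\Gamma_d$, and so $(u,v)\in C$ by (2.3). Moreover $v_0=0$, and Lemma 2.1 gives $-v_b\ge u'x+\|u\|^2+\|\lambda\|^2$. As $x\in R$ and $(u,v)$ is a nonnegative combination of the generators,

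$$0\ \le\ u'x+v'r\ =\ u'x+v_b\ \le\ -\|u\|^2-\|\lambda\|^2 .\tag{3.3}$$

Thus $u=0$ and $\lambda=0$, so $(x,0)$ is a convex combination of points $(y,\sigma)\in X(b)$. All the $\sigma$ are nonnegative, so each point with positive weight has $\sigma=0$, that is, $y\in\mathrm P\cap\mathbb Z^n$. Therefore $x\in\mathrm P_1$. $\square$

### 3.2. Discussion

Steps (i) and (ii) are common to all the approaches mentioned in §1. They differ in what takes the place of step (iii).

(a) The proof in [4] shows that $\mathrm M$ is totally unimodular and invokes the integrality of the vertices of $\Omega$. It differentiates (2.2) to obtain $\mathrm E(\Omega)\subseteq\mathrm P$, deduces that $\Omega$ is compact, and writes its points as convex combinations of vertices. It then applies the Farkas lemma to pass from $R$ to $\mathrm E(\Omega)$. None of these steps occurs in (iii), which does not involve $\Omega$ at all.

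(b) The flow argument extracts a path from a point of $\Omega$, subtracts it, and continues by induction on the support, using acyclicity to exclude a remainder. This yields $\mathrm E(\Omega)\subseteq\mathrm P_1$, and the Farkas lemma is still needed for $R\subseteq\mathrm E(\Omega)$. The usual geometric proof of that lemma alone already uses Lemma 2.1, together with the closedness of finitely generated cones. We project onto the convex hull of a finite set, where a nearest point exists by compactness.

(c) The value function argument is the closest to ours. Applied here, it would separate $x$ from $\mathrm P_1$ by some $u$ and form $\min\{u'y\mid Ay=\alpha,\ y\in\mathbb N^n\}$. This function is infinite at every $\alpha\notin A\mathbb N^n$, including $\alpha=b$ when $\mathrm P_1=\emptyset$, so in general it gives no element of $C$. One has to make it finite, for instance by a penalty, show that a large enough penalty preserves the value at $b$, and account for the empty case. In (iii) the projection provides the penalty $\lambda$ together with $u$. There is no constant to estimate and no case distinction.

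### 3.3. An equivalent linear program

We next recover the equivalent linear program of [4, Corollary 3.1] and the discrete Farkas lemma of [5] and [4, Theorem 2.1]. Only the assertion about vertices needs a further argument, for which we use the standard one for flows.

**Corollary 3.2.** *Let $A,b$ be as in Theorem 3.1, and let $c\in\mathbb R^n$.*

(a) *The linear program $\max\{c'\mathrm Eq\mid q\in\Omega\}$ has the same value as (1.1), possibly $-\infty$.*

(b) *Every vertex $q$ of $\Omega$ is integral. If $q$ is an optimal vertex, then $\mathrm Eq$ is an optimal solution of (1.1).*

(c) *The system $Ax=b$ is solvable in $\mathbb N^n$ if and only if (2.2) holds for some real polynomials $Q_j$ with nonnegative coefficients. These can then be chosen of degree at most $b^*$.*

*Proof.* (a) Both values equal the supremum of $c'x$ over $\mathrm P_1=\mathrm E(\Omega)$.

(b) Reading undefined entries of $q$ as $0$, row $\alpha$ of $\mathrm Mq=r$ says

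$$\sum_jq_{j,\alpha-A_j}=r_\alpha+\sum_jq_{j\alpha}.$$

Start at $\alpha=b$ and, while $\alpha\ne0$, move to some $\alpha-A_j$ with $q_{j,\alpha-A_j}>0$. This is possible because the right side is positive, at first since $r_b=1$ and afterwards because of the previous move. As $|\alpha|$ decreases, we reach $0$. The 0-1 vector $\tilde q$ recording the moves lies in $\Omega$ and vanishes wherever $q$ does. So $q\pm\tau(\tilde q-q)\in\Omega$ for small $\tau>0$, and the vertex $q$ equals $\tilde q$. Thus $\mathrm Eq$ is an integer point of $\mathrm P_1\subseteq\mathrm P$. If $q$ is optimal, then so is $\mathrm Eq$, by (a).

(c) For every $d\ge b^*$, Theorem 3.1 shows that $\mathrm P_1\neq\emptyset$ if and only if $\Omega\ne\emptyset$. Take $d=b^*$ for the "only if" part and the degree bound. For the "if" part, take $d\ge b^*$ at least as large as the degrees of the given $Q_j$. $\square$

### 3.4. The general case $A\in\mathbb Z^{m\times n}$

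For completeness we recall the reduction of [4, §3.3]. Let $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, with $\mathrm P$ compact, and let $e\in\mathbb R^m$ be the all-ones vector. Choose $\gamma\in\mathbb N^n$ such that $A+e\gamma'\ge0$, with $\gamma_j>0$ if $A_j=0$. (A zero column can occur only when $\mathrm P=\emptyset$.) By compactness there is $\beta\in\mathbb N$ with $b+\beta e\ge0$ and $\gamma'x\le\beta$ on $\mathrm P$. The data

$$B:=\begin{bmatrix}A+e\gamma'&e\\ \gamma'&1\end{bmatrix},\qquad \widehat b:=\begin{bmatrix}b+\beta e\\ \beta\end{bmatrix}$$

satisfy the hypotheses of Theorem 3.1. Let $\widehat{\mathrm E},\widehat r,\widehat\Omega,\widehat C$ be the objects of §2.1 for $(B,\widehat b)$, and put $\varphi(x):=(x,\beta-\gamma'x)$.

**Corollary 3.3.** *Let $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, with $\mathrm P$ compact, and let $\{(u^k,v^k)\}_{k=1}^t$ generate $\widehat C$. Then*

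$$\mathrm P_1=\{x\mid\varphi(x)\in\widehat{\mathrm E}(\widehat\Omega)\}=\{x\mid\langle u^k,\varphi(x)\rangle+\langle v^k,\widehat r\rangle\ge0,\ \ k=1,\dots,t\}.$$

*Proof.* Subtracting the last equation of $B\widehat x=\widehat b$ from the others shows that its solutions are the points $\varphi(x)$ with $Ax=b$. By the choice of $\beta$, its solutions in $\mathbb N^{n+1}$ form the set $\varphi(\mathrm P\cap\mathbb Z^n)$. Since $\varphi$ is affine, their convex hull is $\varphi(\mathrm P_1)$. Now apply Theorem 3.1 to $(B,\widehat b)$ and use the injectivity of $\varphi$. $\square$

Likewise, Corollary 3.2 applies to $(B,\widehat b)$ with the objective $(c,0)$. As in [4, §3.4], 0-1 programs are covered by adding variables $\bar x_j\in\mathbb N$ and equations $x_j+\bar x_j=1$.

## 4. Conclusion

Both of Lasserre's descriptions of the integer hull follow from a telescoping sum and the nearest point estimate (3.3). For any $x\notin\mathrm P_1$, formula (3.2) also exhibits an element of $C$ whose inequality cuts off $x$. Computing that element involves integer programs, so the simplification concerns the proof only, and we make no claim of algorithmic efficiency.
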